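# PATH FOLLOWING WITHOUT TURNING POINTS: A UEOPL-COMPLETE PROBLEM FOR CUBIC EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a cubic mapping $F:R^n\to R^n$ be given by its coefficients, together with numbers $\gamma$ and $\varepsilon$, all in binary. We ask for a point with $\|F(x)\|\le\varepsilon$, or else for two points of the level set $\|F\|\le2\|F(0)\|$ which show that $F$ has no $\gamma$-Lipschitz inverse there. We prove that, with $n$ part of the input, this problem is complete for the class UEOPL. The instances without such a pair are polynomially equivalent to Sink-of-Verifiable-Line, and they remain as hard when $F$ is a diffeomorphism of $R^n$. For smooth diffeomorphisms given by an oracle, with $\det DF\equiv1$ and polynomially bounded first and second derivatives, we prove unconditionally that finding a root needs $2^{\Omega(\sqrt n)}$ evaluations.

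## §1. Introduction

Let $F:R^n\to R^n$ be smooth. The Newton homotopy method looks for a root by tracing the curve $F(x)=(1-t)F(x_0)$; see [2], [3]. Zhang and Feng [1] trace it without a corrector. They take Newton steps while $|\det DF|$ exceeds a threshold, and use a more elaborate step to pass the turning points. Suppose that there are no turning points, or even that $F$ is a diffeomorphism. The curve can then be followed with short Newton steps, but the bound on their number is exponential in the length of the data. Can the root be found much faster in some other way?

Take $x_0=0$ and consider the following problem.

**Problem (I).** Given are the rational coefficients of a polynomial mapping $F:R^n\to R^n$ of degree at most three, and rationals $\gamma\ge1$, $0<\varepsilon\le1$, all in binary. Let $\Omega=\{x;\ \|F(x)\|\le2\|F(0)\|\}$. Find either

(a) a rational point $x$ with $\|F(x)\|\le\varepsilon$, or

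(b) rational points $x,y\in\Omega$ with $\|x-y\|>\gamma\|F(x)-F(y)\|$.

We call an instance *regular* if it has no pair (b). Then $\|DF^{-1}\|\le\gamma$ in the interior of $\Omega$, so the curve has no turning point.

The class UEOPL (Unique End of Potential Line) of Fearnley, Gordon, Mehta and Savani [8] consists of the search problems solved by following a unique discrete path along which a potential increases. It contains the P-matrix linear complementarity problem, unique sink orientations and simple stochastic games. Our main result, Theorem 5.4, is that **Problem (I) is UEOPL-complete**. Its regular instances are equivalent to the problem Sink-of-Verifiable-Line of [9]. Consequently, under the cryptographic assumptions of [9], no polynomial time algorithm locates the root of a cubic diffeomorphism.

The classical hardness results for fixed points and homotopy methods [4], [5], [6], and the recent smoothed analysis [7], do not require $DF$ to be nonsingular. Hubáček and Yogev [10] embed verifiable lines in continuous local search, and the larger class CLS has complete problems about stationary points, also of explicit polynomials [11], [12]. The closest work is [8]. Its complete problem, One-Permutation Discrete Contraction, is specified by circuits, as are all the UEOPL-complete problems known to us. The input of Problem (I) is only a list of coefficients.

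The main difficulty is to hide a long path in a mapping which is injective everywhere and still easy to evaluate. We compose shears, some of which depend on points far along the path. Each shear acts only at those $x$ from whose coordinates the required point can be read. The halving of the path comes from Bennett's pebbling [13], also used in [8], [9], [10]. The elementary step of the degree reduction is that of Bass, Connell and Wright [14]. Rounding on shifted grids is a known device; see [15].

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $|\cdot|$ for the maximum norm, and $B(x,r)$ for a closed Euclidean ball. For $u\in R^d$, the string $[u]\in\{0,1\}^d$ has a $1$ exactly where $u_l\ge1/2$. A *formula* is a tree of unary and binary operations. The constants in $O(\cdot)$ are absolute.

## §2. Discrete Lines and Their Properties

**Problem (II).** Given are $k,d\ge1$ in unary, $a_0\in\{0,1\}^d$, and Boolean circuits
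$$V(s,a)\in\{0,1\},\qquad S(s,a)\in\{0,1\}^d,\qquad 0\le s\le T=2^k,\quad a\in\{0,1\}^d.$$
The pair $(s,a)$ has *time* $s$ and *successor* $(s+1,S(s,a))$. It is *accepted* if $V(s,a)=1$. The pair $(0,a_0)$ is accepted. Find one of the following:

(L1) an accepted pair of time $T$;

(L2) an accepted pair of time less than $T$ whose successor is not accepted;

(L3) two different accepted pairs of the same time.

An instance is *regular* if (L2) and (L3) do not occur. Exactly one string $a_s$ is then accepted at each time $s$, and the task is to find $a_T$. Apart from padding the line and writing the time into the string, this is Sink-of-Verifiable-Line.

**Theorem 2.1** (essentially [8]). *Problem (II) is UEOPL-complete.*

*Proof.* The reductions in [8] show that the following problem, called UniqueForwardEOPL+1, is UEOPL-complete. Circuits describe a set of vertices, a successor function and a nonnegative integer potential, and a vertex of potential zero is given. An *end* is a vertex whose successor fails to be a vertex with potential larger by exactly one. One must find an end, or two vertices of equal potential.

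Problem (II) takes this form if the accepted pairs are the vertices and time is the potential. Conversely, choose $T$ larger than all potentials. Accept $(s,a)$ if $a$ is a vertex of potential $s$, or an end of smaller potential. Let $S(s,a)$ be $a$ for an end, and the successor of $a$ otherwise. Then (L2) cannot occur, and each of (L1), (L3) gives an answer. ∎

**Lemma 2.2.** *An instance of (II) can be transformed in polynomial time into one, of size $N$ say, in which $d\ge k+2$, and $V$ and all bits of $S$ are given by formulas of depth $O(\log N)$. Each answer of the new instance gives an answer of the same type for the old one.*

*Proof.* Let $C$ be the circuit which computes $s+1$ and $a'=S(s,a)$ from $(s,a)$, and then runs $V$ on $(s+1,a')$. Number its gates in order of evaluation, and let $H$ be the least power of two exceeding their number.

At the new time $Hs+i$, $0\le i<H$, accept $(a,b,c)$ if $b$ lists the gate values of $V(s,a)$, with output $1$, and $c$ lists the first $i$ gate values of $C(s,a)$, followed by zeros. This is a conjunction of conditions, each involving boundedly many bits and a comparison of $i$ with a constant.

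For $i<H-1$ the successor fills in gate $i+1$, if there is one. For $i=H-1$ it copies $a'$ and the gate values of $V(s+1,a')$ from $c$ to $(a,b)$, and clears $c$. All these operations have logarithmic depth.

An accepted string is determined by its time and by $a$, and a successor can be rejected only when $i=H-1$. This gives the assertion about answers. Finally, append bits which are required to be zero until $d\ge k+2$. ∎

We also need the theorem of Hadamard and Lévy.

**Proposition 2.3** [16, 5.3.10]. *If $P:R^n\to R^n$ is $C^1$ and $\|DP(x)^{-1}\|\le\gamma$ for all $x$, then $P$ is a diffeomorphism of $R^n$. Hence $\|x-y\|\le\gamma\|P(x)-P(y)\|$ for all $x,y$.*

## §3. Algorithm

In this section we reduce (I) to (II). As in [1], each step is a Newton step without a corrector. We add a rounding rule which gives each sampled point of the curve only one representative.

We may assume $\|F(0)\|>\varepsilon$. Compute an integer $\rho\ge3\gamma\|F(0)\|$, and an integer $K\ge1$ which bounds both $\|DF\|$ and the Lipschitz constant of $DF$ on $B(0,\rho+1)$. Put
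$$\delta=\frac1{4\gamma K},\qquad \kappa=\frac1{4n+4},\qquad h=\frac{\varepsilon}{(10\gamma Kn)^3},\tag{3.1}$$
and choose a power of two $T\ge2\gamma\|F(0)\|/h$. All these numbers can be taken of polynomial length. Let
$$y_s=(1-s/T)F(0),\qquad \Delta_s(g)=DF(g)^{-1}(F(g)-y_s).$$

**Lemma 3.1.** *Suppose that*
$$\|g\|\le\rho,\qquad \|DF(g)^{-1}\|\le2\gamma.\tag{3.2}$$
*Then $F$ is injective on $B(g,\delta)$. If also $\|\Delta_s(g)\|\le2nh$, this ball contains a point $z$ with*
$$F(z)=y_s,\qquad \|z-g\|\le4nh,\qquad \|z-(g-\Delta_s(g))\|\le\kappa h/4.\tag{3.3}$$

*Proof.* On the ball, the mapping $x\mapsto x-DF(g)^{-1}(F(x)-y_s)$ has Lipschitz constant at most $2\gamma K\delta=1/2$. This gives injectivity. Since $2nh\le\delta/2$, it has a fixed point $z$ with $\|z-g\|\le2\|\Delta_s(g)\|$. By Taylor's formula, the last norm in (3.3) is at most $\gamma K\|z-g\|^2\le16\gamma Kn^2h^2\le\kappa h/4$. ∎

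Consider the disjoint grids
$$\Gamma_i=hZ^n+\frac{ih}{n+1}(1,\dots,1)^T,\qquad i=0,\dots,n.$$
A grid point $g$ is *$s$-admissible* if it satisfies (3.2) and $|\Delta_s(g)|\le(1/2-\kappa)h$. We then call the point $z$ in (3.3) its *root*.

Admissibility is decidable in polynomial time. Indeed, symmetric Gaussian elimination either shows that $4\gamma^2DF(g)^TDF(g)-I$ is positive semidefinite, or gives a rational $w$ with $2\gamma\|DF(g)w\|<\|w\|$.

**Path Following Method with Canonical Rounding.** Given $s$ and a grid point $g$ satisfying (3.2), compute $\mathcal N_s(g)$ as follows.

*Step 1.* Put $\tilde z=g-\Delta_s(g)$.

*Step 2.* Round $\tilde z$ to a nearest point $g_i$ of $\Gamma_i$, for $i=0,\dots,n$. Among these *candidates*, return the $s$-admissible one with least $i$. If there is none, report failure.

Accept $(s,g)$ if $g$ is $s$-admissible and $\mathcal N_s(g)=g$, and put $S(s,g)=\mathcal N_{s+1}(g)$. Grid points in $B(0,\rho)$ are encoded uniquely by strings of polynomial length. Failure is encoded by a string which is never accepted.

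**Theorem 3.2.** *Problem (I) reduces in polynomial time to Problem (II), and regular instances go to regular instances.*

*Proof.* We first show that an answer (b) can be obtained from any rational $g\in B(0,\rho+1/2)$ which violates (3.2) and has $\|F(g)-y_s\|\le Knh$. Since $2Knh\le\varepsilon<\|F(0)\|$, we have $B(g,h)\subset\Omega$. If $\|g\|>\rho$, take the pair $g,0$. Otherwise scale the vector $w$ above so that $\|w\|\le h$. Then
$$\|F(g+w)-F(g)\|\le\Big(\frac1{2\gamma}+\frac{Kh}2\Big)\|w\|<\frac{\|w\|}{\gamma},$$
and we take $g,g+w$. In particular, we may assume that $g=0$ satisfies (3.2), so that $(0,0)$ is accepted.

For a solution $z$ of $F(z)=y_s$, let $A_s(z)$ be the set of $s$-admissible points with root $z$. Suppose $\|\tilde z-z\|\le\kappa h/4$. Every $g\in A_s(z)$ has $|g-\tilde z|\le(1/2-\kappa/2)h$, so it is a candidate. Conversely, every candidate is within $nh<\delta$ of $z$, so an admissible candidate has root $z$. Thus Step 2 returns the first member of $A_s(z)$, whatever the approximation $\tilde z$. It follows that exactly one member of each nonempty set $A_s(z)$ is accepted at time $s$.

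An $s$-admissible point satisfies $\|F(g)-y_s\|\le Knh$. Hence (L1) gives (a).

In case (L3), the two points $g,g'\in\Omega$ have different roots. By Lemma 3.1,
$$\|g-g'\|\ge\delta-4nh\ge\delta/2>2\gamma Knh\ge\gamma\|F(g)-F(g')\|,$$
which gives (b).

Finally, let $(s,g)$ be an answer (L2). By the choice of $T$ we have $\|\Delta_{s+1}(g)\|\le2nh$. Lemma 3.1 gives $z$ with $F(z)=y_{s+1}$, and $A_{s+1}(z)$ must be empty. In each coordinate, the cell walls of different grids are at least $h/(n+1)$ apart. So each coordinate of $z$ is at distance less than $2\kappa h$ from a wall of at most one grid. There are $n+1$ grids, and therefore some candidate $g'$ has $|g'-z|\le(1/2-2\kappa)h$.

If $g'$ satisfied (3.2), we would have
$$\|\Delta_{s+1}(g')-(g'-z)\|\le\gamma K\|g'-z\|^2\le\kappa h,$$
and $g'$ would be admissible. Thus some candidate violates (3.2). It lies within $nh$ of $z$ and within $5nh$ of $g$, so the first paragraph gives (b). ∎

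In particular, (I) always has an answer of polynomial length. As usual, answers are understood to be restricted to such a length.

## §4. Basic Mapping and Its Properties

For the converse reduction, fix an instance of (II) as in Lemma 2.2. Let $n=(k+1)d+k$, and write
$$x=(u_0,\dots,u_k,v_1,\dots,v_k),\qquad u_j\in R^d,\quad v_j\in R.$$
Put $w_j=(u_0,\dots,u_j,v_1,\dots,v_j)$.

Let $\theta$ be a smooth nondecreasing function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $\theta'\le p$. The function $\theta$ and the integer $p\ge n$ will be chosen in §5. For $0<r<r'$ and a vector $z$ of any length, put
$$\psi_{r,r'}(z)=\prod_l\theta\Big(\frac{r'-z_l}{r'-r}\Big)\,\theta\Big(\frac{r'+z_l}{r'-r}\Big).$$
This equals $1$ for $|z|\le r$ and $0$ for $|z|\ge r'$. We abbreviate $\psi_{1/8,1/4}$ to $\psi$.

Let $R=12p$. For $|c|\le6$ define the truncated subtraction
$$t\ominus c=t-c\,\psi_{R,2R}(t),$$
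applied to vectors coordinate by coordinate. Its derivative in $t$ is at least $1/2$, and $t\ominus c=t$ for $|t|\ge2R$. Moreover,
$$|t\ominus c|\le1\quad\Longrightarrow\quad |t|\le7\ \text{ and }\ t\ominus c=t-c.\tag{4.1}$$

Let $e_j=1$ if $v_j\ge7/2$, and $e_j=0$ otherwise. Define
$$s_j=\sum_{i>j}2^{i-1}e_i,\qquad m_j=s_j+2^{j-1}\quad(j\ge1),\qquad m_0=s_0+1.$$
Level $j$ deals with the time interval $[s_j,s_j+2^j]$. For $j\ge1$, the vector $u_j$ is a register for the string at the midpoint $m_j$, and $v_j$ selects the half which is passed to level $j-1$.

Now let $\mathbf a=(a_0,\dots,a_T)$ be an **arbitrary** sequence in $\{0,1\}^d$ beginning with the given $a_0$. Put
$$\begin{aligned}
&\beta_j=\psi(u_j-a_{m_j}),&&\mu_j=1-\theta(v_j-2)+\theta(v_j-4)\beta_j&&(1\le j\le k),\\
&\lambda_j=(k+1)\psi_{2R,4R}(x)\prod_{i>j}\mu_i,\quad&&\alpha_j=\theta(\lambda_j-j)&&(0\le j\le k).
\end{aligned}\tag{4.2}$$
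With $r_j=1/(8j+8)$, define the *basic mapping* $\Phi(x)=(u_0',\dots,u_k',v_1',\dots,v_k')$ by
$$\begin{aligned}
&v_j'=v_j\ominus6\alpha_j\beta_j,\qquad u_j'=u_j\ominus\alpha_j\chi_ja_{m_j},\\
&\chi_0=1,\qquad\chi_j=\psi_{r_j,r_{j-1}}(u_0',\dots,u_{j-1}',v_1',\dots,v_j').
\end{aligned}\tag{4.3}$$
We write $w_j'$ for the part of $\Phi(x)$ corresponding to $w_j$. The cutoffs are nested:
$$\chi_j\ne0\quad\Longrightarrow\quad\chi_i=1\ \text{ for all }i<j.\tag{4.4}$$

**Lemma 4.1.** *For every $\mathbf a$, the mapping $\Phi$ is smooth, equals the identity for $|x|\ge4R$, and satisfies*
$$\det D\Phi\ge2^{-n},\qquad\|D\Phi^{-1}\|\le\gamma_0:=p^{C_0n^2},$$
*where $C_0$ is an absolute positive integer.*

*Proof.* The index $m_j$ jumps only where $v_i=7/2$ for some $i>j$. Near such a point $\mu_i=0$, so $\lambda_j=\alpha_j=0$, and every occurrence of $a_{m_j}$ is multiplied by zero. Hence $\Phi$ is smooth. For $|x|\ge4R$ all $\alpha_j$ vanish.

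First regard $\lambda_k$ as a constant. For fixed $s_j,\lambda_j$, the mapping $w_j\mapsto w_j'$, $j\ge1$, is a composition of three mappings:

1. Replace $w_{j-1}$ by $w_{j-1}'$. Here $u_j,v_j$ are kept, and they determine $s_{j-1},\lambda_{j-1}$.
2. Replace $v_j$ by $v_j\ominus c$, where $c$ depends only on $u_j$.
3. Replace $u_j$ by $u_j\ominus c$, where $c$ depends only on $w_{j-1}'$ and $v_j'$.

Each has a block triangular Jacobian. By induction, the determinant is a product of one factor for each coordinate, and each factor is at least $1/2$.

Letting $\lambda_k$ depend on $x$ changes only the columns $l$ with $|x_l|>2R$. The rows with these indices are rows of the identity matrix. So the determinant is unchanged.

Finally, $\lambda_j$, $\alpha_j$ and $v_j'$ have gradients of norm $p^{O(1)}$. Each passage to the next $u_j'$ multiplies the bound on the gradients by $p^{O(1)}$. Thus $\|D\Phi\|\le p^{O(k)}$, and we use $\|D\Phi^{-1}\|\le\|D\Phi\|^{n-1}/\det D\Phi$. ∎

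The next lemma shows that $a_{m_j}$ can be read from $x$ wherever the third of these mappings acts.

**Lemma 4.2.**

(1) *If $\lambda_j\ge j+1$ and $|w_j'|\le r_j$, then $|u_0-a_{s_j+2^j}|\le1/8$. In particular, $|\Phi(x)|\le r_k$ implies $|u_0-a_T|\le1/8$.*

(2) *Let $j\ge1$ and $\alpha_j\chi_j\ne0$. If $v_j\le2$, then $|u_0-a_{m_j}|\le1/4$. If $v_j\ge1$, then $|u_j-a_{m_j}|\le1/4$.*

*Proof.* (1) We have $\alpha_j=\chi_j=1$, so $u_j-a_{m_j}=u_j'$ by (4.1). This settles $j=0$. For $j\ge1$ it gives $\beta_j=1$, and then $v_j=v_j'+6\ge5$. Hence
$$e_j=\mu_j=1,\qquad s_{j-1}=s_j+2^{j-1},\qquad\lambda_{j-1}=\lambda_j,$$
and induction applies. If $|\Phi(x)|\le r_k$, then $|x|\le7$, so $\lambda_k=k+1$.

(2) We have $\lambda_j>j$, $|w_{j-1}'|<r_{j-1}$ and $|v_j'|<1/8$. If $v_j\le2$, then $e_j=0$ and $\mu_j=1$. Thus $s_{j-1}=s_j$ and $\lambda_{j-1}>j$, and (1) applies at level $j-1$. If $v_j\ge1$, then $v_j'\ne v_j$, so $\beta_j>0$. ∎

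We now write down a mapping $\bar\Phi$ which uses $V$ and $S$ in place of $\mathbf a$. In their formulas replace AND by multiplication and NOT by $t\mapsto1-t$, expressing the other connectives through these. This gives polynomials $\bar V,\bar S$ which extend $V,S$ and take values in $[0,1]$ on the unit cube.

Put $\bar e_j=\theta(v_j-3)$ and, coordinatewise, $\bar u_j=\theta(2u_j-1/2)$. Let $\bar s_0$ and $\bar m_j$, $j\ge1$, be the vectors of binary digits of $s_0$ and $m_j$, with $\bar e_i$ in place of $e_i$. Define
$$\bar\beta_j=\bar V(\bar m_j,\bar u_j)\prod_{l=1}^d\big(\psi(u_{jl})+\psi(u_{jl}-1)\big),$$
and obtain $\bar\mu_j,\bar\lambda_j,\bar\alpha_j$ from $\bar\beta_j$ as in (4.2). The substitutes for the strings $a_{m_j}$ are
$$\begin{aligned}
c_j&=(1-\theta(v_j-1))\,\bar u_0+\theta(v_j-1)\,\bar u_j\qquad(j\ge1),\\
c_0&=\bar S\Big(\bar s_0,\ \ a_0\prod_{i=1}^k(1-\bar e_i)+\sum_{j=1}^k\bar u_j\,\bar e_j\prod_{1\le i<j}(1-\bar e_i)\Big).
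\end{aligned}$$
Finally put
$$\hat v_j=v_j\ominus6\bar\alpha_j\bar\beta_j,\qquad\hat u_j=u_j\ominus\bar\alpha_jc_j,$$
$$\bar\chi_0=1,\qquad\bar\chi_j=\psi_{r_j,r_{j-1}}(\hat u_0,\dots,\hat u_{j-1},\hat v_1,\dots,\hat v_j).$$
The components of $\bar\Phi(x)$ are $u_j\ominus\bar\alpha_j\bar\chi_jc_j$ and $\hat v_j$.

The mapping $\bar\Phi$ is smooth and equals the identity for $|x|\ge4R$. Its definition involves no recursion over the levels. When sums and products are arranged in balanced trees, its components are formulas of depth $O(\log N)$ in $+$, $\times$, $\theta$, with rational constants. At most three occurrences of $\theta$ lie on any branch.

We say that $\mathbf a$ *fits the instance at $x$* if

(A1) for $1\le j\le k$, the pair $(m_j,[u_j])$ is accepted exactly when $[u_j]=a_{m_j}$;

(A2) $a_{s+1}=S(s,a_s)$ for $s=0$ and for the time $s$ of each accepted pair in (A1).

**Lemma 4.3.** *If $\mathbf a$ fits the instance at $x$, then $\bar\Phi(x)=\Phi(x)$.*

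*Proof.* Suppose $\lambda_j>0$. Then for $i>j$ we have $\mu_i>0$, so $v_i\notin[3,4]$ and $\bar e_i=e_i$. If $j\ge1$, it follows that $\bar\beta_j=\beta_j$. Indeed, both vanish unless $|u_j-[u_j]|<1/4$. In that case $\bar u_j=[u_j]$, and (A1) gives
$$\bar\beta_j=V(m_j,[u_j])\,\psi(u_j-[u_j])=\beta_j.$$
Downward induction now gives $\bar\lambda_j=\lambda_j$, $\bar\alpha_j=\alpha_j$ and $\hat v_j=v_j'$ for all $j$.

Next we show that
$$\alpha_j\chi_j\ne0\quad\Longrightarrow\quad c_j=a_{m_j}.\tag{4.5}$$
For $j\ge1$ this is Lemma 4.2(2). For $j=0$ we have $\lambda_0>0$, so all $\bar e_i=e_i$. If they all vanish, then $s_0=0$ and $c_0=S(0,a_0)=a_1$. Otherwise let $i$ be least with $e_i=1$. Then $s_0=m_i$, and $\mu_i>0$ forces $\beta_i>0$. Hence $\bar u_i=[u_i]=a_{s_0}$, and (A1), (A2) give $c_0=a_{s_0+1}$.

By (4.5), $\hat u_i=u_i'$ whenever $\chi_i=1$. Assume inductively that $\bar\chi_i=\chi_i$ for $i<j$. Both families of cutoffs satisfy (4.4). So if either $\chi_j$ or $\bar\chi_j$ is nonzero, then $\chi_i=1$ for all $i<j$, and the arguments of $\chi_j$ and $\bar\chi_j$ coincide. Thus $\bar\chi_j=\chi_j$ in every case. Together with (4.5), this proves the lemma. ∎

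For a regular instance, the true line fits at every point. For an arbitrary instance we have the following substitute.

**Lemma 4.4.** *There is a polynomial time procedure which, given rational $x,y$, either finds an answer of (II) or reports failure. In the latter case some sequence $\mathbf a$ fits the instance at both points and has $a_T\ne[u_0(x)]$.*

*Proof.* List $(0,a_0)$ and the accepted pairs among the $(m_j,[u_j])$, $1\le j\le k$, formed from $x$ and from $y$. Their times are less than $T$. Add the successor of each of these pairs, and inspect the list for (L1), (L2) and (L3).

If none is found, then all listed pairs are accepted, no time has two strings, and $T$ is not listed. At listed times let $a_s$ be the listed string. At all other times choose a string different from every $[u_j]$, $0\le j\le k$, of $x$ and $y$. This is possible since $2^d>2(k+1)$. Conditions (A1) and (A2) then hold at both points. ∎

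## §5. The Determination of Parameters and Completeness

We first choose $\theta$ so that it can be replaced by a polynomial with an exponentially small error.

**Lemma 5.1.** *For every sufficiently large integer $p$ there is a function $\theta$ as in §4, with $\theta'\le p$ and $|\theta''|\le p^3$, and a rational polynomial $\tilde\theta$, computable in time $p^{O(1)}$, such that*
$$|\theta-\tilde\theta|\le2^{-p},\qquad|\theta'-\tilde\theta'|\le2^{-p}\qquad\text{on }[-p^4,p^4].$$

*Proof.* Fix a smooth $\omega$ with values in $[0,1]$, supported in $[0,1]$ and equal to $1$ on $[1/4,3/4]$. Put
$$\varphi(t)=e^{-p^2(t-1/2)^2},\qquad Z=\int_0^1\omega\varphi,\qquad\theta(t)=Z^{-1}\int_0^t\omega\varphi.$$
Then $|\varphi-\omega\varphi|\le e^{-p^2/16}$, $|\varphi'|\le p$ and $Z=\sqrt\pi/p+O(e^{-p^2/16})$. The bounds on $\theta'$ and $\theta''$ follow.

To obtain $\tilde\theta$, replace $Z^{-1}$ by a rational within $2^{-2p}$ of $p/\sqrt\pi$, and replace $\omega\varphi$ by the first $40p^{10}$ terms of the exponential series of $\varphi$. On $[-p^4,p^4]$ the exponent has modulus at most $4p^{10}$, so the truncation error is at most $2^{-40p^{10}}$. Hence $|\theta'-\tilde\theta'|=O(2^{-2p})$ there, and we integrate. ∎

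Let $M\ge n$ bound the total number of nodes in the formulas for $\bar\Phi$. It is polynomial in $N$ and independent of $p$. For a large absolute integer $C_1$, set
$$p=C_1M^3,\qquad R_1=4nR,\qquad\eta=\frac{r_k}{4\gamma_0}.$$
Let $\tilde\Phi$ be obtained from $\bar\Phi$ by replacing $\theta$ with $\tilde\theta$.

On $B(0,4R_1)$ the coordinates are at most $p^2$. The arguments of $\theta$ in $\bar\Phi$ are at most $p^4-1$ in modulus, and all subformulas have values and gradients bounded by $p^{O(M)}$. Sums and products propagate errors in the usual way. At a node $\theta(f)$, with perturbed argument $\tilde f$, the errors in value and gradient are at most
$$2^{-p}+p|\tilde f-f|,\qquad(2^{-p}+p^3|\tilde f-f|)\|\nabla f\|+(p+1)\|\nabla\tilde f-\nabla f\|.$$
Induction over the formulas bounds all errors by $2^{-p}p^{O(M)}$; in particular, the perturbed arguments stay in $[-p^4,p^4]$. Since $\log(1/\eta)=O(M^2\log p)$, a large enough $C_1$ gives
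$$\|\tilde\Phi-\bar\Phi\|\le\eta,\qquad\|D\tilde\Phi-D\bar\Phi\|\le\eta\qquad\text{on }B(0,4R_1).\tag{5.1}$$

To control the mapping outside this ball, put
$$P(x)=\tilde\Phi(x)+\sigma(x)x,\qquad\sigma(x)=\Big(\frac{\|x\|^2}{4R_1^2}\Big)^q,$$
where $q$ is chosen so that
$$(2q+1)R_14^{-q}\le\eta,\qquad\sigma(x)\ge\|D\tilde\Phi(x)\|+1\quad\text{for }\|x\|\ge4R_1.\tag{5.2}$$
Write $\tilde\theta$ as a balanced sum of balanced products. Since $\theta$ is nested at most three times, $\tilde\Phi$ has formulas of depth $O(\log N)$. Its degree, and the logarithm of the sum of the moduli of its coefficients, are therefore polynomial in $N$. As $\|x\|/(2R_1)\ge2$ in (5.2), a polynomially bounded $q$ suffices. Thus $P$ also has formulas of depth $O(\log N)$, and they can be computed in polynomial time.

**Lemma 5.2.**

(1) *$\|P(x)\|\ge\|x\|/2$ for $\|x\|\ge R_1$.*

(2) *If the procedure of Lemma 4.4 fails on $x,y$, then*
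$$\|x-y\|\le2\gamma_0\|P(x)-P(y)\|,\qquad\|P(x)\|\ge r_k/2.\tag{5.3}$$

(3) *For a regular instance, $P$ is a diffeomorphism of $R^n$ with $\det DP>0$ and $\|DP^{-1}\|\le2\gamma_0$. Its root satisfies $|u_0-a_T|\le1/8$.*

*Proof.* The Jacobian of $\sigma(x)x$ is symmetric, with eigenvalues between $\sigma$ and $(2q+1)\sigma$. By (5.1) and (5.2),
$$\|P-\bar\Phi\|\le2\eta,\qquad\|DP-D\bar\Phi\|\le2\eta\qquad\text{on }B(0,R_1).\tag{5.4}$$
Also,
$$w^TDP(x)w\ge\tfrac12\|w\|^2\qquad\text{for }\|x\|\ge R_1.\tag{5.5}$$
For $\|x\|\le4R_1$ this follows from (5.1), because $D\bar\Phi=I$ there. For larger $x$ it follows from (5.2). At radius $R_1$ the radial component of $P$ is at least $R_1-2\eta$. Integrating (5.5) along rays proves (1).

For any sequence $\mathbf a$, consider
$$P_{\mathbf a}=P-\bar\Phi+\Phi.$$
On $B(0,R_1)$ its Jacobian differs from $D\Phi$ by at most $2\eta\le1/(2\gamma_0)$. Outside this ball it equals $P$. Lemma 4.1 and (5.5) give $\|DP_{\mathbf a}^{-1}\|\le2\gamma_0$ everywhere, so Proposition 2.3 applies to $P_{\mathbf a}$.

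In case (2), take the sequence of Lemma 4.4. By Lemma 4.3, $P=P_{\mathbf a}$ at $x$ and $y$, which proves the first inequality. Since $a_T\ne[u_0(x)]$, Lemma 4.2(1) gives $|\bar\Phi(x)|=|\Phi(x)|>r_k$. The second inequality now follows from (5.4) or from (1).

In case (3), take the true line. Then $\bar\Phi=\Phi$ and $P=P_{\mathbf a}$ everywhere. The determinant never vanishes, and it is positive by (5.5). The root lies in $B(0,R_1)$, so $|\Phi|\le2\eta\le r_k$ at the root, and Lemma 4.2(1) applies. ∎

It remains to lower the degree. Introducing one equation for each gate would preserve the roots, but need not preserve injectivity. We use the transformation of [14], arranged so that the size stays polynomial.

**Lemma 5.3.** *One can compute in polynomial time the coefficients of a mapping $F$ of degree at most three, in $x$ and some auxiliary variables, such that*
$$F=E_1\circ(P\times\mathrm{id})\circ E_2.\tag{5.6}$$
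*Here $E_1,E_2$ are polynomial automorphisms of Jacobian determinant $1$, $E_1(0)=0$, and $E_2$ leaves $x$ unchanged. On $B(0,2^b)$, the values and Lipschitz constants of $E_1^{-1},E_2^{-1}$ are at most $2^{\pi(N,b)}$, for a fixed polynomial $\pi$.*

*Proof.* Suppose that the $i$th component of a mapping $H(X)$ contains a term $U(X)W(X)$. Introduce two variables $\xi,\xi'$ and two new components $\xi+U$ and $\xi'+W$. Replace $H_i$ by
$$H_i-(\xi+U)(\xi'+W)=(H_i-UW)-\xi W-\xi'U-\xi\xi'.\tag{5.7}$$
The result is $H\times\mathrm{id}$ composed with two shears. The shear on the right adds $(U,W)$ to $(\xi,\xi')$. The shear on the left subtracts the product of the two new coordinates from the $i$th. Any number of terms can be treated simultaneously, each with its own pair of variables.

We keep every component as a sum of monomials of degree at most three and of *unfinished terms* $\pm\nu f$. Here $f(x)$ is a subformula of $P$, and $\nu$ is a product of at most two auxiliary variables. In one round, treat all unfinished terms as follows.

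- If $f$ is a variable or a constant, the term is finished.
- If $f=f_1+f_2$, split the term in two.
- If $f=f_1f_2$ and $\deg\nu\le1$, use (5.7) with $U=\pm\nu f_1$, $W=f_2$.
- If $f=f_1f_2$ and $\deg\nu=2$, use (5.7) with $U=\pm\nu$, $W=f$. The only unfinished terms produced are $-\xi f$ and $f$.

Each term produces at most four unfinished terms of the permitted form, and the depth of $f$ drops at least once in every two rounds. Hence the process ends after $O(\log N)$ rounds, with polynomially many terms and variables.

The mapping $E_1^{-1}$ is a composition of $O(\log N)$ quadratic shears. The mapping $E_2^{-1}$ is a composition of $O(\log N)$ shears which fix $x$ and have degree at most two in the auxiliary variables, with subformulas of $P$ as coefficients. Each round at most doubles the degree and the logarithm of the coefficient sum, and adds a polynomial in $N$ to them. Both therefore remain polynomial in $N$, which gives the last assertion. ∎

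**Theorem 5.4.** *Problem (I), with the dimension part of the input, is UEOPL-complete. Its regular instances are polynomially equivalent to the regular instances of (II). Moreover, from a regular instance of (II) the reduction produces a diffeomorphism $F$ of the whole space, of degree at most three and with $\det DF>0$, such that $a_T$ is obtained by rounding the first $d$ coordinates of any point within distance $1/4$ of its root.*

*Proof.* By Theorems 2.1 and 3.2, it remains to reduce (II) to (I). Take $F$ from Lemma 5.3, and put $Q=P\times\mathrm{id}$.

For $X\in\Omega$, the vector $Q(E_2X)=E_1^{-1}(F(X))$ has norm at most $2^{N^{O(1)}}$. By Lemma 5.2(1), so has $E_2X$. We can therefore compute an integer $\Lambda\ge1$, of polynomial length, which is a Lipschitz constant for $E_1^{-1}$ on $B(0,2\|F(0)\|+1)$ and for $E_2^{-1}$ on a ball containing $E_2(\Omega)$. Set
$$\gamma=2\gamma_0\Lambda^2,\qquad\varepsilon=\frac{r_k}{4\Lambda}.$$

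Let $X,Y$ be an answer (b), or let $X=Y$ be an answer (a). Apply the procedure of Lemma 4.4 to their original coordinates $x,y$. Suppose that it fails, so that (5.3) holds. In case (a),
$$\|P(x)\|\le\|E_1^{-1}(F(X))\|\le\Lambda\varepsilon=r_k/4,$$
contrary to (5.3). In case (b),
$$\|X-Y\|\le\Lambda\|E_2X-E_2Y\|\le2\gamma_0\Lambda\|Q(E_2X)-Q(E_2Y)\|\le\gamma\|F(X)-F(Y)\|,\tag{5.8}$$
contrary to (b). Hence the procedure finds an answer of (II).

If the instance of (II) is regular, Lemma 5.2(3) gives (5.8) for all $X,Y\in\Omega$, so the instance of (I) is regular. By (5.6), $F$ is then a diffeomorphism with positive determinant, and the $x$-part of its root is the root of $P$. The last assertion follows since $1/8+1/4<1/2$. ∎

Bitansky, Paneth and Rosen [9] proved that Sink-of-Verifiable-Line has no polynomial time algorithm if indistinguishability obfuscation and injective one-way functions exist with subexponential security. Hence we have

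**Corollary 5.5.** *Under these assumptions, no polynomial time algorithm locates to within $1/4$ the root of every cubic diffeomorphism of $R^n$ given by its coefficients, even if a valid constant $\gamma$ is supplied.*

## §6. Example

The basic mapping also gives a lower bound which needs no assumption from complexity theory. Fix one smooth step function $\theta$, independent of $k$. In (4.2) and (4.3), replace $\ominus$ by ordinary subtraction and omit the factor $\psi_{2R,4R}$. Make the same changes in $\bar\Phi$. Lemmas 4.2 and 4.3 remain valid, for Boolean functions $V,S$ of any formula size. Take $k\ge2$ and $d=2k$, so that $n=2k^2+3k$.

The proof of Lemma 4.1 now gives
$$\det D\Phi\equiv1,\qquad|\Phi(x)-x|\le6.$$
By the last paragraph of the proof of Lemma 4.3, the arguments $u_i'$ of $\chi_j$ may be replaced by $u_i-\alpha_ia_{m_i}$. Thus $\Phi$ is locally built in a bounded number of stages, from $\theta$, affine functions, and products of $O(n)$ bounded factors, with all but boundedly many factors in $[0,1]$. Its derivatives of each fixed order are therefore bounded by a polynomial in $n$. By Proposition 2.3, $\Phi$ is a diffeomorphism. Its root is
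$$u_0=a_T,\qquad u_j=a_{T-2^{j-1}},\qquad v_j=6\qquad(1\le j\le k).$$

**Proposition 6.1.** *Let $a_1,\dots,a_T$ be independent and uniform in $\{0,1\}^{2k}$. Consider any algorithm, possibly randomized, which evaluates $\Phi$ and any of its derivatives at fewer than $2^k$ points. The probability that it returns a point with $\|\Phi(x)\|\le1/(8k+8)$ is at most $k2^{-k}$.*

*Proof.* For $0\le t<T$, let $\bar\Phi_t$ be the mapping $\bar\Phi$ for the following truncated instance. It accepts only the pairs $(s,a_s)$ with $s\le t$. It has $S(s,\cdot)=a_{s+1}$ for $s\le t$, and $S=0$ otherwise.

Run the algorithm, answering its $(t+1)$st evaluation with $\bar\Phi_t$. The point $x$ of this evaluation is independent of $a_{t+1},\dots,a_T$. So, with probability at least $1-k2^{-d}$, there is no $j\ge1$ with $m_j>t$ and $[u_j]=a_{m_j}$. In that event $\mathbf a$ fits the truncated instance at $x$. It also fits on a small box $x+[0,\tau)^n$, on which all $m_j$ and $[u_j]$ are constant. By Lemma 4.3, $\bar\Phi_t$ and $\Phi$ have the same value and derivatives at $x$.

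Hence the simulated run differs from the true run with probability at most $(T-1)k2^{-d}$. Its output is independent of $a_T$, whereas success requires $[u_0]=a_T$ by Lemma 4.2(1). The probability of success is therefore at most
$$\big((T-1)k+1\big)2^{-d}\le k2^{-k}.\qquad∎$$

For this example the determinant test of [1], with any threshold below $1$, always selects the Newton step. Nevertheless every method which succeeds with constant probability needs $2^{\Omega(\sqrt n)}$ evaluations.
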